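# Small Representative Families for Monotone Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how well a bounded number of sets can stand in for an arbitrary family, when the chosen set is later united with an unknown set and evaluated by a monotone submodular function $f$. The red-item selection of Huang, Kakimura and Yoshida achieves the ratio $2/3-\varepsilon$, and $2/3$ is optimal if $f$ can be evaluated only on the candidates. We show that, when $f$ is available on the whole ground set, the threshold is $\gamma=(1+1/\mathrm e)/2\approx 0.684$. Every family has a subfamily of $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ sets with ratio $\gamma-\varepsilon$, whereas the ratio $\gamma$ may require the entire family. We also show that $\gamma$ is the exact correlation gap for the union of two random sets. Our algorithms need not run in polynomial time.

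## 1 Introduction

Let $E$ be a finite set of items. A function $f:2^E\to\mathbb R_+$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$, and *monotone* if adding items never decreases its value. Throughout, $f$ has both properties.

In their work on streaming algorithms for a knapsack constraint, Huang, Kakimura and Yoshida [13] consider a set $E_R\subseteq E$ of *red* items and the problem

$$\text{maximize}\quad f(S)\quad\text{subject to}\quad c(S)\le K,\ \ |S\cap E_R|\le 1, \tag{1}$$

where each item has a positive size $c(u)\le K$ and $c(S)$ is the total size of $S$. They select a constant number of red items so that one of them can replace the red item of an optimal solution. In the worst case, the replacement retains a $2/3-O(\varepsilon)$ fraction of the value [13, Theorem 5.1]. The selection never looks at the rest of the solution.

We ask for the best ratio that a bounded set of such replacements can have. More generally, let $\mathcal F\subseteq 2^E$ be any nonempty family, such as the red singletons or the feasible sets of a constraint. For a set $X\subseteq E$, called a *context*, let

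$$\mathrm{opt}(X)=\max_{A\in\mathcal F}f(A\cup X).$$

A subfamily $\mathcal S\subseteq\mathcal F$ is *$\alpha$-representative* if, for every context $X$, some $A\in\mathcal S$ satisfies $f(A\cup X)\ge\alpha\,\mathrm{opt}(X)$. For which $\alpha$ does there always exist such a subfamily whose size depends on $\alpha$ alone?

The natural guess is $2/3$, which is the tight ratio in several related models [5, 6, 12]. The obstruction is an instance of the following kind. There are red items $x_1,\dots,x_n$, another item $y$, and a hidden index $t$. Set $f(\emptyset)=0$, $f(y)=1/3$ and $f(x_s)=2/3$ for all $s$. Set $f(\{x_s,y\})=2/3$ for $s\ne t$, and give all other sets the value $1$. Sets of red items reveal nothing about $t$, so a bounded selection that evaluates only such sets cannot guarantee more than $2/3$. However, this instance has a perfect representative, namely $x_t$. To rule out small representative families, a single function must contain a bad context for every possible selection. It turns out that submodularity forbids this at the ratio $2/3$.

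Our main result uses the constant

$$\gamma=\frac{1+1/\mathrm e}{2}=0.6839\ldots$$

**Theorem 1.1.** *Let $\varepsilon\in(0,1/2]$.*

1. *For every $f$ and $\mathcal F$, there is a $(\gamma-\varepsilon)$-representative subfamily of size $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*
2. *Suppose that the members of $\mathcal F$ arrive in a stream, and that $f(X)$ and $f(A\cup X)$ can be evaluated for every context $X$ and every member $A$ in memory. Then a $(\gamma-\varepsilon)$-representative subfamily can be found in a single pass, storing $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ members.*
3. *For every $n\ge2$, there are a function $f$ and a family of $n$ singletons such that no proper subfamily is $\gamma$-representative.*

The bounds do not depend on $|E|$, on $|\mathcal F|$, or on the sizes of the members and contexts. Both algorithms examine all contexts. If only an explicit list of contexts is of interest and $\mathcal F$ is given explicitly, they run in polynomial time for fixed $\varepsilon$.

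The constant comes from the following inequality.

**Theorem 1.2.** *Let $A,B\subseteq E$ be arbitrarily correlated random sets, and let $B'$ be distributed as $B$ and independent of $A$. Then*

$$\mathbb E f(A\cup B')\ \ge\ \gamma\,\mathbb E f(A\cup B), \tag{2}$$

*and $\gamma$ cannot be replaced by a larger constant.*

We give two applications, both for the case that $f$ is known in advance. In the problem (1), a bounded number of red items preserves a $\gamma-\varepsilon$ fraction of the optimum, whichever non-red items turn out to be available (Corollary 4.3). For online maximization under a cardinality constraint with constantly many changes per step, the optimal ratio is $\gamma$ (Theorem 6.1), compared with $2/3$ when $f$ is not known in advance [5].

**Our Technique** We consider the expected value $g(i,j)$ of the union of $i$ independent copies of $A$ and $j$ independent copies of $B$. Two copies of each set give the ratio $2/3$. To go further, we use the concavity of $g$ alternately in its two arguments, along a staircase next to the diagonal. The weights of the steps obey a recurrence whose limit produces $\mathrm e$ (Section 2).

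The inequality (2) and the minimax theorem give a good distribution on $\mathcal F$. Sampling from it does not directly give a bounded subfamily, because the number of contexts is unbounded. Instead, we turn the weights into two potentials, one for lists of members and one for lists of contexts. After we select a list of members maximizing the first potential, the maximum of the second over the unserved contexts must drop (Section 3). The same argument bounds the length of skew sequences of set pairs, which yields the single-pass algorithm (Section 4). The matching instance is built from a Poisson variable (Section 5).

**Related Work** The closest work besides [13] is that of Dütting *et al.* [5]. They ask for the best constant in (2) in their Section 3.2, and obtain $3/4$ for coverage functions and $2/3$ in general. Their $2/3$ is tight for their online problem, where $f$ cannot be evaluated on future items. Theorem 1.2 shows that it is not the best constant in the inequality itself. The minimax step in Corollary 2.3 is theirs. Balkanski *et al.* [2] study the online problem when the future arrivals are known, so that the contexts are prefixes of one sequence. The classical correlation gap, in which all items are made independent, is $1-1/\mathrm e$ [1, 4].

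The ratio $2/3$ is also tight for two-player one-way communication [6], and it is a barrier for single-pass maximization over a partition matroid of rank two [12]. The single-pass ratio for a knapsack constraint was recently shown to be $1/2$ [10]; our results do not concern that ratio.

Exact representative families for sets and matroids are based on set-pair theorems [3, 9, 14]; see [8]. Their sizes grow with the sizes of the sets involved. Our potentials follow the idea of non-oblivious local search by Filmus and Ward [7]. The halving in Section 4.1 resembles the passage from orders to trees in [11]. Hard functions defined through the numbers of items of each type appear in [12].

**Notation** We write $S+u$ for $S\cup\{u\}$, $f(u)$ for $f(\{u\})$, and $z_+$ for $\max\{z,0\}$. The following facts are used repeatedly.

**Proposition 1.3.**

(1) *For all $T,A,B\subseteq E$, we have $f(T\cup A)+f(T\cup B)-f(T)\ge f(A\cup B)$. In particular, $f$ is subadditive.*

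(2) *If $A_1,\dots,A_L$ is an exchangeable sequence of random sets, independent of a random set $T$, then $\mathbb E f(T\cup A_1\cup\dots\cup A_i)$ is nondecreasing and concave in $i\in\{0,\dots,L\}$.*

The first follows from submodularity for $T\cup A$ and $T\cup B$, together with monotonicity. For the second, the marginal value of $A_{i+1}$ can only grow when $A_i$ is omitted, and it then has the same expectation as the marginal value of $A_i$.

## 2 Correlation Inequality for Two Random Sets

In this section, we prove an inequality for functions of two integer variables and derive (2) from it. The inequality is used again in Section 3.

### 2.1 Weighted Staircase Inequality

We need the following weights (see Appendix A for the proof).

**Lemma 2.1.** *Let $m\ge1$ be an integer and $L=3m+1$. There are numbers $w_1\ge\dots\ge w_{L-1}>w_L=0$ such that, with $W_i=\sum_{j=i}^L w_j$, the following hold:*

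(1) *$i\,w_i\ge 2W_{i+1}+w_{i+1}$ for $1\le i\le L-1$.*

(2) *$2W_1+w_1=1$.*

(3) *$|W_1-1/\mathrm e|\le 1/(2m+1)!$.*

Set $w_0=(W_1+w_1)/2$ and $\gamma_w=\sum_{i=0}^{L-1}w_i$. By Lemma 2.1 (2) and (3),

$$\gamma_w=\frac{1+W_1}{2}\le\frac34,\qquad |\gamma_w-\gamma|\le\frac1{2\,(2m+1)!}. \tag{3}$$

For $g:\{0,\dots,L\}^2\to\mathbb R_+$ and $0\le i\le L-1$, define

$$P_i=g(i+1,0)+g(i,1)-g(i,0),\qquad Q_i=g(0,i+1)+g(1,i)-g(0,i).$$

**Lemma 2.2.** *If $g$ is nondecreasing and concave in each variable, then*

$$2g(1,1)\ge\sum_{i=0}^{L-1}w_i(P_i+Q_i).$$

*Proof.* Replacing $g(i,j)$ by $(g(i,j)+g(j,i))/2$ preserves the assumptions and both sides of the inequality. Thus we may assume that $g$ is symmetric, so that $P_i=Q_i$.

For $2\le i\le L-1$, we claim that

$$W_{i-1}\,g(i,i-1)\ \ge\ (w_{i-1}-w_i)\,g(i,0)+w_i\,g(i,1)+W_i\,g(i,i+1). \tag{4}$$

The coefficients on the right are nonnegative and sum to $W_{i-1}$. The corresponding weighted mean of the second arguments is at most $i-1$, because Lemma 2.1 (1) gives

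$$w_i+(i+1)W_i\le(i-1)w_{i-1}+(i-1)W_i=(i-1)W_{i-1}.$$

Hence (4) follows from Jensen's inequality and monotonicity, applied to the linear interpolation of $g(i,\cdot)$. For $i=L$, monotonicity gives $W_{L-1}\,g(L,L-1)\ge w_{L-1}\,g(L,0)$.

We add these inequalities. By symmetry, the last term of (4) cancels the left-hand side of the next inequality. We obtain

$$
\begin{aligned}
W_1\,g(2,1)&\ge\sum_{i=2}^{L}(w_{i-1}-w_i)\,g(i,0)+\sum_{i=2}^{L-1}w_i\,g(i,1)\\
&=\sum_{i=1}^{L-1}w_iP_i-w_1\,g(1,1)+w_1\,g(1,0).
\end{aligned}
$$

Concavity gives $g(2,1)=g(1,2)\le2g(1,1)-g(1,0)$. Using Lemma 2.1 (2), we conclude that

$$g(1,1)=(2W_1+w_1)\,g(1,1)\ge\sum_{i=1}^{L-1}w_iP_i+2w_0\,g(1,0).$$

Finally, $2g(1,0)\ge 2g(1,0)-g(0,0)=P_0$. □

### 2.2 Independent Copies

*Proof of the inequality (2).* Let $A_1,\dots,A_L$ be copies of $A$ and let $B_1,\dots,B_L$ be copies of $B$, all independent of each other and of $(A,B)$. Define

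$$g(i,j)=\mathbb E f(A_1\cup\dots\cup A_i\cup B_1\cup\dots\cup B_j).$$

By Proposition 1.3 (2), Lemma 2.2 applies to $g$. With $T=A_1\cup\dots\cup A_i$, Proposition 1.3 (1) gives

$$P_i=\mathbb E\,[f(T\cup A)+f(T\cup B)-f(T)]\ge\mathbb E f(A\cup B).$$

The same bound holds for $Q_i$. Hence $\mathbb E f(A\cup B')=g(1,1)\ge\gamma_w\,\mathbb E f(A\cup B)$. We let $m\to\infty$ and use (3). □

The optimality of $\gamma$ is shown in Section 5. For each context $X$, fix a member $A_X\in\mathcal F$ with $f(A_X\cup X)=\mathrm{opt}(X)$.

**Corollary 2.3.** *There is a distribution $\mu$ on $\mathcal F$ such that $\mathbb E_{A\sim\mu}f(A\cup X)\ge\gamma\,\mathrm{opt}(X)$ for every context $X$.*

*Proof.* Consider the finite zero-sum game in which one player picks $A\in\mathcal F$, the other picks $X$, and the first receives $f(A\cup X)-\gamma\,\mathrm{opt}(X)$. Against a random context $X$, the first player can pick $A_{X'}$ for an independent copy $X'$ of $X$. By (2), the expected payoff is nonnegative. The minimax theorem gives $\mu$. □

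## 3 $(\gamma-\varepsilon)$-Representative Families of Bounded Size

In this section and the next, we fix $\varepsilon\in(0,1/2]$ and put $\alpha=\gamma-\varepsilon$. We use the weights of Lemma 2.1 for the least $m\ge1$ with $(2m+1)!\ge1/\varepsilon$. Then $L=O(\log(1/\varepsilon))$, and $\gamma_w-\alpha\ge\varepsilon/2$ by (3).

### 3.1 Exchange Argument with Two Potentials

A *pair* is an ordered pair $p=(A_p,B_p)$ of subsets of $E$, and its *value* is $v_p=f(A_p\cup B_p)$. Let $\mathbf p=(p_1,\dots,p_L)$ be a list of pairs, possibly with repetitions. We write $v(\mathbf p)$ for the average value of its entries. For a uniformly random $i$-subset $I$ of $\{1,\dots,L\}$, let

$$a_i(\mathbf p)=\mathbb E f\Big(\bigcup_{s\in I}A_{p_s}\Big),\qquad b_i(\mathbf p)=\mathbb E f\Big(\bigcup_{s\in I}B_{p_s}\Big).$$

The two potentials are

$$\Phi(\mathbf p)=\gamma_w\,v(\mathbf p)+\sum_{i=0}^{L-1}\frac{w_i}{i+1}\,a_{i+1}(\mathbf p),\qquad \Psi(\mathbf p)=\sum_{i=0}^{L-1}\frac{w_i}{i+1}\,b_{i+1}(\mathbf p).$$

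For a nonempty set $\mathcal P$ of pairs, let $\Phi(\mathcal P)$ and $\Psi(\mathcal P)$ be their maxima over $\mathcal P^L$. Both are monotone under inclusion. If all pairs in $\mathcal P$ have value at most $V$, then $a_i,b_i\le iV$ for $i\ge1$ by subadditivity. Hence

$$0\le\Phi(\mathcal P)\le\tfrac32V,\qquad 0\le\Psi(\mathcal P)\le\tfrac34V. \tag{5}$$

The next lemma says that, if the first sets of one list combine badly with the second sets of another, then the two lists cannot both be nearly optimal.

**Lemma 3.1.** *Let $\mathbf p,\mathbf q\in\mathcal P^L$ satisfy $f(A_{p_s}\cup B_{q_t})\le\alpha\,v_{q_t}$ for all $s$ and $t$. Then*

$$\big(\Phi(\mathcal P)-\Phi(\mathbf p)\big)+\big(\Psi(\mathcal P)-\Psi(\mathbf q)\big)\ \ge\ \frac{\varepsilon\,v(\mathbf q)}{L}.$$

*Proof.* Let $I$ and $J$ be independent uniformly random subsets of $\{1,\dots,L\}$ of sizes $i$ and $j$. Write $A_I=\bigcup_{s\in I}A_{p_s}$ and $B_J=\bigcup_{t\in J}B_{q_t}$, and define $g(i,j)=\mathbb E f(A_I\cup B_J)$. By Proposition 1.3 (2), applied to random orderings of the lists, $g$ satisfies the assumptions of Lemma 2.2. Moreover, $g(1,1)\le\alpha\,v(\mathbf q)$.

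Obtain $\mathbf p'\in\mathcal P^L$ from $\mathbf p$ by replacing a uniformly random position with an independent uniformly random entry $q$ of $\mathbf q$. A random $(i+1)$-subset contains the replaced position with probability $(i+1)/L$. Given that it does, its other positions form a uniformly random $i$-subset. If it does not, it is a uniformly random $(i+1)$-subset of unchanged entries. Therefore, with $|I|=i$,

$$\mathbb E\,a_{i+1}(\mathbf p')-a_{i+1}(\mathbf p)=\frac{i+1}{L}\Big(\mathbb E f(A_I\cup A_q)-g(i+1,0)\Big).$$

Proposition 1.3 (1), with $T=A_I$ and the pair $q$, gives

$$\mathbb E f(A_I\cup A_q)\ge v(\mathbf q)-g(i,1)+g(i,0).$$

So the preceding difference is at least $\frac{i+1}{L}(v(\mathbf q)-P_i)$. Also, $\mathbb E\,v(\mathbf p')-v(\mathbf p)=(v(\mathbf q)-v(\mathbf p))/L$. Since $\Phi(\mathcal P)\ge\mathbb E\,\Phi(\mathbf p')$, we obtain

$$L\big(\Phi(\mathcal P)-\Phi(\mathbf p)\big)\ge2\gamma_w\,v(\mathbf q)-\gamma_w\,v(\mathbf p)-\sum_{i=0}^{L-1}w_iP_i.$$

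In the same way, replacing a random position of $\mathbf q$ with a random entry of $\mathbf p$ gives

$$L\big(\Psi(\mathcal P)-\Psi(\mathbf q)\big)\ge\gamma_w\,v(\mathbf p)-\sum_{i=0}^{L-1}w_iQ_i.$$

By Lemma 2.2, the sum of the two right-hand sides is at least

$$2\gamma_w\,v(\mathbf q)-2g(1,1)\ge2(\gamma_w-\alpha)\,v(\mathbf q)\ge\varepsilon\,v(\mathbf q).\qquad\square$$

### 3.2 Selection Algorithm

Algorithm 1 keeps a pair $(A_X,X)$ for each context $X$ that is still unserved. It repeatedly selects the members in a list that maximizes $\Phi$.

---

**Algorithm 1**

1. **procedure** Represent$(\varepsilon)$
2. &emsp; $\mathcal S:=\{A_0\}$ for an arbitrary $A_0\in\mathcal F$.
3. &emsp; $\mathcal P:=\{(A_X,X)\mid X\subseteq E,\ f(X)<\alpha\,\mathrm{opt}(X)\}$.
4. &emsp; **while** $\mathcal P\neq\emptyset$ **do**
5. &emsp;&emsp; Choose $\mathbf p\in\mathcal P^L$ maximizing $\Phi(\mathbf p)$, and add $A_{p_1},\dots,A_{p_L}$ to $\mathcal S$.
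6. &emsp;&emsp; Delete from $\mathcal P$ every $q$ with $f(A_{p_s}\cup B_q)\ge\alpha\,v_q$ for some $s$.
7. &emsp; **return** $\mathcal S$.

---

**Theorem 3.2.** *Algorithm 1 returns an $\alpha$-representative subfamily of size at most $1+L+3L^2/\varepsilon$.*

*Proof.* A context omitted in Line 3 is served by $A_0$, by monotonicity. A context deleted in Line 6 is served by a selected member. It remains to bound the number of iterations.

Let $M=\max_{A\in\mathcal F}f(A)$. For a context included in Line 3,

$$M\le\mathrm{opt}(X)\le M+f(X)<M+\tfrac34\,\mathrm{opt}(X).$$

Thus every pair has value in $[M,4M)$. In particular, $M>0$ if the loop is entered, and initially $\Psi(\mathcal P)\le3M$ by (5).

Consider an iteration that changes $\mathcal P$ to a nonempty set $\mathcal P'$. Let $\mathbf q\in(\mathcal P')^L$ attain $\Psi(\mathcal P')$. Its entries survived Line 6, so Lemma 3.1 applies to $\mathbf p$ and $\mathbf q$. Since $\Phi(\mathbf p)=\Phi(\mathcal P)$, we get

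$$\Psi(\mathcal P')\le\Psi(\mathcal P)-\varepsilon M/L.$$

As $\Psi$ is nonnegative, there are at most $3L/\varepsilon$ such iterations, followed by one that empties $\mathcal P$. Each iteration adds at most $L$ members. □

This proves the first part of Theorem 1.1.

## 4 Single-Pass Algorithm

Algorithm 1 chooses the order in which members are selected. In a stream, we have no control over this order. We therefore bound the length of every sequence in which each member is needed for a context that the earlier members fail to serve.

### 4.1 Skew Sequences of Pairs

The following is a submodular counterpart of the skew set-pair theorem [9, 14]. It makes no assumption on the sizes of the sets.

**Theorem 4.1.** *Let $v>0$ and $R\ge1$. Let $p_1,\dots,p_N$ be pairs with values in $[v,Rv]$ such that $f(A_{p_s}\cup B_{p_t})\le\alpha\,v_{p_t}$ whenever $s<t$. Then $N<2^{1+6RL/\varepsilon}$.*

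*Proof.* Let $\Theta(\mathcal P)=\Phi(\mathcal P)+\Psi(\mathcal P)$. By (5), $\Theta$ lies in $[0,3Rv]$ on all nonempty subsets of the sequence.

Let $\mathcal P$ consist of an even number of consecutive pairs, and let $\mathcal P'$ and $\mathcal P''$ be its first and second halves. Apply Lemma 3.1 to a list maximizing $\Phi$ in $\mathcal P'$ and a list maximizing $\Psi$ in $\mathcal P''$. This gives

$$\big(\Phi(\mathcal P)-\Phi(\mathcal P')\big)+\big(\Psi(\mathcal P)-\Psi(\mathcal P'')\big)\ge\varepsilon v/L.$$

One of the two differences is at least $\varepsilon v/(2L)$. Since both potentials are monotone under inclusion, passing to the corresponding half decreases $\Theta$ by at least this amount.

Starting from the first $2^k$ pairs, where $k=\lfloor\log_2N\rfloor$, we can halve $k$ times. Hence $k\varepsilon v/(2L)\le3Rv$, that is, $k\le6RL/\varepsilon$. □

### 4.2 Streaming Selection

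Algorithm 2 stores an arriving member if some context needs it, and discards members whose values have become negligible.

---

**Algorithm 2**

1. **procedure** StreamRepresent$(\varepsilon)$
2. &emsp; $\mathcal S:=\emptyset$ and $M:=0$. Keep a separate copy $A_0$ of the first member.
3. &emsp; **while** a member $A$ is arriving **do**
4. &emsp;&emsp; $M:=\max\{M,f(A)\}$.
5. &emsp;&emsp; **if** some context $X$ has $f(A'\cup X)<\alpha f(A\cup X)$ for all $A'\in\mathcal S\cup\{\emptyset\}$ **then** add $A$ to $\mathcal S$.
6. &emsp;&emsp; Delete from $\mathcal S$ every $A'$ with $f(A')<\varepsilon M$.
7. &emsp; **return** $\mathcal S\cup\{A_0\}$.

---

**Lemma 4.2.** *The following hold for Algorithm 2:*

(1) *At all times, $|\mathcal S|\le2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.*

(2) *At the end, for every $A\in\mathcal F$ and every context $X$, there is a set $A'$ with*
$$f(A'\cup X)\ge\alpha f(A\cup X)-\varepsilon M.$$
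*The set $A'$ is either empty or a member of $\mathcal S$ that arrived no later than $A$.*

*Proof.* For (1), let $A_1,\dots,A_N$ be the members of $\mathcal S$ after an execution of Line 6, in order of arrival. Let $X_t$ be the context for which $A_t$ was added, and let $v_t=f(A_t\cup X_t)>0$. For $s<t$, the member $A_s$ was in $\mathcal S$ when $A_t$ arrived, so $f(A_s\cup X_t)<\alpha v_t$.

We also have $f(X_t)<\alpha v_t$. Hence $v_t<M+\alpha v_t$, which gives $v_t<4M$. On the other hand, $v_t\ge f(A_t)\ge\varepsilon M$. Divide the pairs $(A_t,X_t)$ into $\lceil\log_2(4/\varepsilon)\rceil$ classes, with values within a factor of two in each class. Theorem 4.1 bounds each class by $2^{1+12L/\varepsilon}$. At most one more member is stored before the next execution of Line 6.

For (2), just after Line 5 is executed for $A$, some $A'\in\mathcal S\cup\{\emptyset\}$ satisfies $f(A'\cup X)\ge\alpha f(A\cup X)$. If $A'$ is empty or is never deleted, we are done. Otherwise $f(A')<\varepsilon M$ for the final value of $M$. Then $f(X)\ge f(A'\cup X)-\varepsilon M$, so the empty set has the required property. □

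Apply Lemma 4.2 (2) with $A=A_X$. We have $M\le\mathrm{opt}(X)$, and $A_0$ is at least as good as the empty set. Thus the output is $(\gamma-2\varepsilon)$-representative. Running the algorithm with $\varepsilon/2$ proves the second part of Theorem 1.1.

The condition on arrival times lets us respect item sizes exactly. For $V\subseteq E$, let $\mathrm{val}(V)$ be the optimal value of the problem (1) restricted to the items in $V$.

**Corollary 4.3.** *For every instance of the problem (1), there is a set $S$ of at most $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ red items such that*

$$\mathrm{val}(V\cup S)\ge(\gamma-\varepsilon)\,\mathrm{val}(V\cup E_R)\qquad\text{for every }V\subseteq E\setminus E_R.$$

*Proof.* We may assume that $E_R\ne\emptyset$. Run Algorithm 2 with parameter $\varepsilon/2$ on the red singletons in nondecreasing order of size, and let $S$ consist of the returned items. Since every red singleton is feasible, $M\le\mathrm{val}(V\cup E_R)$.

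If an optimal solution in $V\cup E_R$ has no red item, there is nothing to prove. Otherwise write it as $X+o$ with $o\in E_R$, and apply Lemma 4.2 (2) to $\{o\}$ and $X$. The resulting set $A'\subseteq S$ has at most one item and satisfies $c(A')\le c(o)$. Hence $A'\cup X$ is feasible and has the required value. □

## 5 Matching Instance

In this section, we construct one function that gives all the negative results.

**Theorem 5.1.** *For every $n\ge2$, there is a monotone submodular function $f$ on $\{x_1,\dots,x_n,y_1,\dots,y_n\}$, with values in $[0,1]$, such that for all $t$ and all $s\ne t$,*

$$f(x_t)=f(y_t)=\tfrac12,\qquad f(\{x_t,y_t\})=1,\qquad f(\{x_s,y_t\})=\beta_n.$$

*Here*

$$\beta_n=\frac12+\frac1{2\mathrm e(1+2\eta)}<\gamma,\qquad\eta=\frac1{2\mathrm e\,n\,(n+2)!}.$$

*Proof.* Let $Z$ be a Poisson random variable with mean $1$. For integers $0\le i,j\le n$, define

$$h_0(i,j)=\tfrac12\,\mathbb E\big[(Z-i)_+(Z-j)_+\big],\qquad \pi(i,j)=(i-1)(j-1)+1,$$

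and let $h=(h_0+\eta\pi)/(1+2\eta)$. The function $h$ is symmetric. It is convex in each variable, since $h_0$ is and $\pi$ is affine in each variable.

We first check that $h\ge0$. If $i,j\ge1$, then $\pi(i,j)>0$. If $j=0$, then $\pi(i,0)\ge-n$, while $h_0(i,0)\ge\frac12\Pr[Z=i+1]\ge\eta n$. The case $i=0$ is symmetric.

Next we show that

$$h(i+1,j)+h(i,j+1)\le h(i,j)\qquad\text{for }0\le i,j\le n-1. \tag{6}$$

By symmetry, assume that $j\le i$. Then $2\big(h_0(i,j)-h_0(i,j+1)\big)=\mathbb E[(Z-i)_+]$. The Poisson identity $\mathbb E[Z\varphi(Z)]=\mathbb E[\varphi(Z+1)]$ gives

$$2h_0(i+1,j)=\mathbb E[(Z-j)(Z-i-1)_+]=\mathbb E[(Z-i)_+]-j\,\mathbb E[(Z-i-1)_+].$$

Therefore,

$$h_0(i,j)-h_0(i+1,j)-h_0(i,j+1)=\frac j2\,\mathbb E[(Z-i-1)_+]\ge\frac{j}{2\mathrm e\,(i+2)!}\ge\eta\,ij.$$

The same expression for $\pi$ equals $-ij$, and (6) follows.

Call a set *matched* if it contains $\{x_t,y_t\}$ for some $t$. Put $H(S)=0$ if $S$ is matched. Otherwise put $H(S)=h(i,j)$, where $i$ and $j$ count the $x$-items and the $y$-items in $S$. Define $f=1-H$.

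When adding an item leaves a set unmatched, its counts before the addition satisfy $i+j\le n-1$. Thus $H$ is nonincreasing, by (6) and $h\ge0$. For submodularity, it suffices to show that, for distinct $u,u'\notin S$,

$$H(S+u)+H(S+u')\le H(S)+H(S+u+u').$$

There are three cases.

- If $S+u$ or $S+u'$ is matched, then one term on the left vanishes, and the other is at most $H(S)$.
- If neither is matched and $u,u'$ are of different types, then the left-hand side is at most $H(S)$ by (6).
- If neither is matched and $u,u'$ are of the same type, then $S+u+u'$ is also unmatched. The inequality is then the convexity of $h$.

Finally, $h_0(0,0)=1$, $h_0(1,0)=1/2$ and $h_0(1,1)=(1-1/\mathrm e)/2$. Hence $h(0,0)=1$, $h(1,0)=1/2$ and $h(1,1)=1-\beta_n$, which gives the stated values. □

Take $\mathcal F=\{\{x_1\},\dots,\{x_n\}\}$. For the context $\{y_t\}$, the member $\{x_t\}$ gives the value $1$, and every other member gives $\beta_n$. Thus no proper subfamily achieves a ratio above $\beta_n$. This proves the third part of Theorem 1.1. With the $x$-items red, unit sizes, $K=2$ and $V=\{y_t\}$, it also shows that $\gamma$ is optimal in Corollary 4.3.

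For Theorem 1.2, let $(A,B)=(\{x_t\},\{y_t\})$ with $t$ uniformly random. Then $\mathbb E f(A\cup B)=1$ and $\mathbb E f(A\cup B')\le\gamma+1/n$. This completes the proof of that theorem.

Since $\gamma-\beta_n=2^{-\Theta(n\log n)}$, the ratio $\gamma-\varepsilon$ can require $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ members. The gap between this bound and Theorem 3.2 remains open.

## 6 Consistent Maximization of a Known Function

In the problem studied in [5], an oblivious adversary presents items one at a time. A randomized algorithm maintains a set of at most $k$ of the items presented so far. It is *$C$-consistent* if at most $C$ items enter this set in each step. It has ratio $\rho$ if, at every step, its expected value is at least $\rho$ times the current optimum. We consider the variant in which $E$ and $f$ are known in advance, but the algorithm does not know which items will arrive or in what order.

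**Theorem 6.1.** *Suppose that $E$ and $f$ are known in advance and that running time is unrestricted. For every $\varepsilon\in(0,1/2]$, there is an $O(\varepsilon^{-2})$-consistent randomized algorithm with ratio $\gamma-\varepsilon$. For no constant $C$ is there a $C$-consistent algorithm with ratio $\gamma+\varepsilon$ on all instances.*

*Proof.* We use the following reduction [5, Definition 3.1 and Theorem 3.2]. Suppose that a subroutine, given the current items $V$ and a bound $\kappa$, returns a random set $A\subseteq V$ with $|A|\le\kappa$ such that, for every set $X$ of future items,

$$\mathbb E f(A\cup X)\ge\rho\max\{f(S)\mid S\subseteq V\cup X,\ |S|\le\kappa\}.$$

Then, using this subroutine as a black box, one obtains an $O(\varepsilon^{-2})$-consistent algorithm with ratio $\rho-O(\varepsilon)$.

Let $\mathcal F=\{A\subseteq V\mid |A|\le\kappa\}$. By monotonicity, the maximum above is at most $\mathrm{opt}(X)$. Since $f$ is known, the distribution of Corollary 2.3 can be computed by linear programming. It provides the subroutine with $\rho=\gamma$, and rescaling $\varepsilon$ proves the first claim.

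For the second claim, take the function $f$ of Theorem 5.1 and replace each $x_s$ by a group $D_s$ of $k$ items. For a set $S$ of the new ground set, let $z_s=|S\cap D_s|/k$. Define $\tilde f(S)$ as the expected value of $f$ on a random set that contains the $y$-items of $S$, and contains each $x_s$ independently with probability $z_s$. The partial derivatives of the multilinear extension of $f$ are nonnegative and nonincreasing in every coordinate. Hence $\tilde f$ is monotone and submodular.

Present all the groups, followed by the single item $y_t$ for a uniformly random $t$. The item $y_t$ together with $k-1$ items of $D_t$ has value at least $1-1/k$. The final set $S$ of the algorithm has $\sum_sz_s\le1$, so submodularity gives

$$\tilde f(S)\le\tilde f(S+y_t)\le\frac12+\Big(\gamma-\frac12\Big)\sum_{s\ne t}z_s+\frac{z_t}2\le\gamma+\frac{z_t}2.$$

The set held before the last arrival is independent of $t$, and at most $C$ items enter it in the last step. Thus $\mathbb E z_t\le1/n+C/k$. For sufficiently large $n$ and $k$, the ratio is below $\gamma+\varepsilon$ for some $t$. □

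## A Proof of Lemma 2.1

We first ignore the normalization (2). Set $w_{3m+1}=0$ and $w_i=1$ for $2m<i\le3m$. For $i=2m,2m-1,\dots,1$, define $w_i$ by

$$i\,w_i=2W_{i+1}+w_{i+1}. \tag{7}$$

Property (1) holds with equality for $i\le2m$. For $2m<i\le3m$, its right-hand side is at most $2(m-1)+1\le i$, so it holds there as well.

The weights are nonincreasing. Indeed, $w_{2m}=(2m+1)/(2m)\ge w_{2m+1}$. For $i<2m$, backward induction gives

$$i\,w_i=2W_{i+2}+3w_{i+1}\ge2W_{i+2}+w_{i+2}=(i+1)\,w_{i+1}.$$

Now scale all the weights so that (2) holds. This preserves (1), (7) and the ordering.

It remains to prove (3). For $1\le i\le2m+1$, let $\rho_i=W_{i+1}/W_i\in[0,1]$. Equation (7) reads $iW_i=(i+3)W_{i+1}-W_{i+2}$, and hence

$$\rho_i=\frac{i}{i+3-\rho_{i+1}}\qquad(1\le i\le2m). \tag{8}$$

We compare this sequence with

$$U_i=\int_0^1t^{i-1}(1-t)\,\mathrm e^{-t}\,dt\qquad(i\ge1).$$

Integrating the derivative of $t^i(1-t)^2\mathrm e^{-t}$ over $[0,1]$ gives $iU_i=(i+3)U_{i+1}-U_{i+2}$. Thus the ratios $\rho_i^*=U_{i+1}/U_i\in[0,1]$ also satisfy (8). Since $U_1=1/\mathrm e$ and $U_2=3/\mathrm e-1$, we have $\rho_1^*=3-\mathrm e$.

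On $[0,1]$, the map $\rho\mapsto i/(i+3-\rho)$ has derivative at most $i/(i+2)^2\le1/(i+1)$. Applying this for $i=2m,\dots,1$, and using $|\rho_{2m+1}-\rho_{2m+1}^*|\le1$, we obtain

$$|\rho_1-(3-\mathrm e)|\le\frac1{(2m+1)!}.$$

The normalization (2) says that $W_1=1/(3-\rho_1)$. The map $\rho\mapsto1/(3-\rho)$ has derivative at most $1/4$ on $[0,1]$ and sends $3-\mathrm e$ to $1/\mathrm e$. This proves (3). □
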